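# Homogeneous Set Systems, Permutation Groups, and Numbers of Facets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polytope of a set system that is invariant under all permutations of an $n$-element ground set has at most $2^n$ facets. We ask what remains of this bound under a smaller permutation group $G$. Let $f(G)$ be the largest number of facets of a $G$-invariant 0/1-polytope. For transitive $G$ we prove that $\log f(G)=\alpha\, n\log n+O(n\log\log n)$, where $\alpha$ takes only three values. It is $0$ for the symmetric and alternating groups. It is $2/3$ for two explicit families of groups that preserve a partition into halves or into pairs. For every other transitive group it is $1$, as if there were no symmetry. For arbitrary groups we show that $f(G)=2^{O(n)}$ if and only if $G$ contains the alternating group on all but a bounded number of points.

**MSC 2020.** 52B05, 52B12, 52B15, 20B15, 90C57

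**Key words.** Cardinality homogeneous set systems, 0/1-polytopes, facets, permutation groups, greedy sets, convex lattice polygons

## 1 Introduction

A set system is *cardinality homogeneous* if the size of a set decides whether it is a member. Grötschel [11] determined the facets of the associated polytopes and observed that there are at most $2^n$ of them. A general 0/1-polytope can have $n^{(1-o(1))n}$ facets. Cardinality homogeneity is invariance under the full symmetric group, so one may ask how much symmetry is needed to keep the number of facets small.

We answer this question for the worst case over all invariant set systems. Essentially only the symmetry considered in [11] guarantees a singly exponential bound. Among transitive groups there is exactly one growth rate between the two extremes, namely $n^{(2/3+o(1))n}$. Its exponent comes from the number of vertices of convex lattice polygons.

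## 2 Permutation Groups

Standard facts on permutation groups can be found in [7]. Throughout, $E$ is a set of $n\ge3$ elements and $G\le \mathrm{Sym}(E)$. Logarithms are binary, $\lambda:=\log n$, and all implied constants are absolute. For $X\subseteq E$, the group $\mathrm{Alt}(X)$ is understood to fix $E\setminus X$ pointwise.

A permutation group is a *giant* if it contains the alternating group on its domain. A transitive group is *primitive* if it preserves no nontrivial partition. A *halving* is an invariant partition into two sets of equal size. A *pairing* is an invariant partition into sets of size two.

Let $n=bks$. Split $E$ into $s$ *parts*, and each part into $k$ *cells* of size $b$. We write $W(b,k,s)$ for the group of all permutations that preserve both partitions. Note that $W(b,k,1)=W(1,b,k)$.

We call a transitive group $G$ of degree $n=2k\ge 8$ a *two-parameter group* if one of the following holds.

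- $G$ has a halving $E_1,E_2$ and contains $\mathrm{Alt}(E_1)\times \mathrm{Alt}(E_2)$.
- $G$ has a pairing, induces a giant on the pairs, and contains every product of an even number of the $k$ transpositions given by the pairs.

The largest examples are $W(1,k,2)$ and the hyperoctahedral group $W(2,k,1)$.

We need two results on primitive groups. The first is due to Babai [1] and, for doubly transitive groups, to Bochert; see [7, Sections 5.3 and 5.4]. The second is due to Maróti [13] and depends on the classification of finite simple groups.

**Theorem 1.** *Let $H$ be a primitive group of sufficiently large degree $\nu$ that is not a giant.*

(i) *Every nonidentity element of $H$ moves at least $\sqrt\nu/3$ points.*

(ii) *Either $|H|\le\nu^{1+\log\nu}$, or $H$ is a subgroup of $\mathrm{Sym}(a)\wr \mathrm{Sym}(q)$ acting on the $q$-tuples of $j$-subsets of an $a$-set. Here $\nu=\binom aj^q$, $1\le j\le a/2$, and $jq\ge2$.*

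Our proofs will follow a routine case distinction.

**Proposition 2.** *Let $G$ be transitive of degree $n\ge14$, and neither a giant nor a two-parameter group. Then at least one of the following holds.*

(a) *$G$ is primitive.*

(b) *$G\le W(b,k,1)$ with $b,k\ge3$.*

(c) *$G$ has both a halving and a pairing.*

(d) *$G$ has a halving, and the stabilizer of the halves induces a primitive nongiant group on each half.*

(e) *$G$ has a pairing and induces a primitive nongiant group on the pairs.*

**Proof.** Suppose that all five statements fail. Then $n=2k$, and the nontrivial invariant partitions are either all halvings or all pairings.

Assume first that $E_1,E_2$ is a halving, and let $G_0$ be the stabilizer of the halves. A nontrivial block of $G_0$ in $E_i$ would be a block of $G$. So $G_0$ is primitive on both halves and, since (d) fails, induces giants on them.

Suppose the kernel of $G_0$ on $E_2$ is nontrivial. It is a normal subgroup of a giant on $E_1$, so it contains $\mathrm{Alt}(E_1)$. By conjugation $G$ also contains $\mathrm{Alt}(E_2)$ and is a two-parameter group, which was excluded. Hence $G_0$ is faithful on $E_2$. Every subgroup of index $k$ in a giant of degree $k\ge7$ is a point stabilizer. Therefore the stabilizer of a point of $E_1$ fixes exactly one point in each half. The fixed points of a point stabilizer form a block, so $G$ has a pairing, a contradiction.

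Assume now that $G$ has a pairing. The action on the pairs is primitive, and hence a giant. Its kernel $K$ can be viewed as a subspace of $\mathrm{GF}(2)^k$ invariant under $\mathrm{Alt}(k)$. Suppose $K$ contains a nonconstant vector. Adding its image under a suitable 3-cycle gives a vector of weight two. Then $K$ contains all vectors of even weight and $G$ is a two-parameter group. Thus $|K|\le2$, $K$ is central, and only the identity of $K$ has a fixed point.

The 3-cycles $x_i=(i,k-1,k)$, $i\le k-2$, generate $\mathrm{Alt}(k)$ with defining relations $x_i^3=(x_ix_j)^2=1$ for $i\neq j$. This is Carmichael's presentation; see [6]. Choose preimages $y_i\in G$ of order three. An element of order three that preserves a pair fixes both its points. Hence $(y_iy_j)^2\in K$ has a fixed point and is trivial. The group $A$ generated by the $y_i$ therefore maps isomorphically onto $\mathrm{Alt}(k)$.

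The group $A$ is the commutator subgroup of the normal subgroup $K\times A$, so it is normal in $G$. The stabilizer in $A$ of a pair is generated by elements of order three and fixes both points of the pair. Thus the orbits of $A$ form a halving, a contradiction. □

## 3 Polytopes with Many Facets

For $\mathcal C\subseteq 2^E$, let $P(\mathcal C)$ be the convex hull of the incidence vectors $\chi^S$, $S\in\mathcal C$. For $c\in\mathbb R^E$ we write $c(S)=c^T\chi^S$.

Linear descriptions of $P(\mathcal C)$ for cardinality homogeneous $\mathcal C$ were found by Camion and Maurras [4] and by Grötschel [11]. Maurras and Stephan [14] extended them to independent sets of prescribed sizes in a matroid. The nonredundant description in [11, Section 8.6] has the following consequence.

**Theorem 3.** *The largest number of facets of $P(\mathcal C)$ over all cardinality homogeneous $\mathcal C\subseteq 2^E$ is $2^n$.*

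Without symmetry, Bárány and Pór [2] proved by a random construction that the number of facets can be superexponential. Their bound was improved to $n^{(1/2-o(1))n}$ by Gatzouras, Giannopoulos, and Markoulakis [10], and sharpened by Friedland [9]. The correct exponent follows from an upper bound of Fleiner, Kaibel, and Rote [8] and a recent construction of Castillo and Ferroni [5].

**Theorem 4.** *Let $n$ be sufficiently large.*

(i) *Every 0/1-polytope in $\mathbb R^n$ has at most $30(n-2)!$ facets.*

(ii) *Some 0/1-polytope in $\mathbb R^n$ has at least $(n-\lceil2\log n\rceil-1)!$ facets.*

Theorems 3 and 4 concern the full symmetric group and the trivial group. We know of no earlier study of how the maximum depends on the group.

## 4 Homogeneous Set Systems

We call $\mathcal C\subseteq2^E$ *$G$-homogeneous* if it is a union of orbits of $G$. Define

$$f(G):=\max\{\text{number of facets of }P(\mathcal C)\mid \mathcal C\text{ is }G\text{-homogeneous}\}.$$

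Clearly $H\le G$ implies $f(H)\ge f(G)$.

**Example 5.**

(i) For a giant, we obtain the cardinality homogeneous systems.

(ii) For $\mathrm{Sym}(E_1)\times\dots\times \mathrm{Sym}(E_r)$, membership depends on the $r$ numbers $|S\cap E_i|$.

(iii) For $W(2,k,1)$, membership depends on how many pairs meet $S$ once and how many meet it twice.

(iv) For $\mathrm{Sym}(a)$ acting on the edges of $K_a$, we obtain the graph properties.

(v) The cycles of a matroid are homogeneous for its automorphism group.

We can now answer the question of the introduction.

**Theorem 6.** *For every transitive group $G$ of degree $n$,*

$$\log f(G)=\alpha(G)\,n\log n+O(n\log\log n),\qquad 
\alpha(G)=\begin{cases}0&\text{if $G$ is a giant,}\\ 2/3&\text{if $G$ is a two-parameter group,}\\ 1&\text{otherwise.}\end{cases}$$

For instance, requiring invariance under $W(2,n/2,1)$ lowers the exponent to $2/3$, while requiring invariance under $W(3,n/3,1)$ does not lower it at all.

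For an arbitrary group, let $d(G)$ be the least value of $|E\setminus X|$ over all $X$ with $\mathrm{Alt}(X)\le G$.

**Theorem 7.** *There are constants $C$ and $d_0$ such that every permutation group $G$ of degree $n$, with $d=d(G)$, satisfies*

$$f(G)\le C^{2^dn},\qquad\text{and}\qquad f(G)\ge d^{\,n/20}\ \text{ if } d\ge d_0 .$$

*Thus $f(G)=2^{O(n)}$ holds on a class of groups if and only if $d(G)$ is bounded on that class.*

Section 5 contains the upper bounds. Section 6 constructs large families of facets, and Sections 7 and 8 make these families compatible with the given group. Theorem 7 is derived in Section 9.

## 5 Types in the Plane

Suppose that $E$ is partitioned into cells of size one or two, and that each subset of each cell has one of the colors $0,1,2$. The *type* of $S\subseteq E$ is $\tau(S)=(\tau_1,\tau_2)$, where $\tau_i$ counts the cells $B$ for which $S\cap B$ has color $i$.

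**Lemma 8.** *Let $A\subseteq\{0,\dots,n\}^2$ and $\mathcal C=\{S\mid\tau(S)\in A\}$. Suppose that the convex hull of every subset of $A$ has at most $J\ge1$ nonempty faces. Then $P(\mathcal C)$ has at most $(n+1)^{2J}(17J)^{n+2J}$ nonempty faces.*

**Proof.** For each cell $B$ take the simplex of probability distributions on $2^B$, and let $\Pi$ be the product of these simplices. Its vertices correspond to the subsets of $E$, and both $\chi$ and $\tau$ extend linearly to $\Pi$. For $a\in\mathbb Z^2$, the slice $\Pi_a=\{z\in\Pi\mid\tau(z)=a\}$ is the feasible region of a transportation problem from the cells to the three colors. So all its vertices are vertices of $\Pi$.

Let the valid inequality $c^Tx\le\delta$ define a nonempty face $\Phi$ of $P(\mathcal C)$. Call $S\in\mathcal C$ *tight* if $c(S)=\delta$, and let $A_1$ be the set of types of tight sets. From the relative interior of each nonempty face of $\operatorname{conv}A_1$, select one point of $A_1$ if there is one. The set $A_0$ of selected points contains all vertices of $\operatorname{conv}A_1$, and $|A_0|\le J$.

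Let $\Phi_0\subseteq\Phi$ be the smallest face of $P(\mathcal C)$ containing all tight sets with type in $A_0$. We claim that $\Phi_0=\Phi$.

Let $S$ be tight. Its type lies in the relative interior of a face $\Gamma$ of $\operatorname{conv}A_1$. The selected point $a$ of $\Gamma$ is a convex combination of $\tau(S)$ and the vertices of $\Gamma$, with positive coefficient on $\tau(S)$. Form the same combination in $\Pi$, using $S$ and one tight set for each vertex of $\Gamma$. This gives a point $z\in\Pi_a$ of weight $\delta$. It is a convex combination of sets of type $a$. These belong to $\mathcal C$, so they are all tight, and $\chi(z)\in\Phi_0$. Since $\Phi_0$ is a face and $\chi^S$ occurs in $\chi(z)$ with positive coefficient, $\chi^S\in\Phi_0$. This proves the claim.

For $a\in A_0$, the tight sets of type $a$ are the heaviest sets of that type. Linear programming duality for $\Pi_a$ gives multipliers $u^a_1,u^a_2$, and $u^a_0=0$, with the following property. A set $S$ of type $a$ is heaviest exactly when, for each cell $B$, the set $S\cap B$ maximizes

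$$c(R)-u^a_{\mathrm{color}(R)}\qquad(R\subseteq B).$$

Thus $\Phi$ is determined by $A_0$ and the signs of at most $N=3nJ$ linear forms in at most $D=n+2J$ variables. The forms themselves do not depend on $\Phi$. By the usual count of the faces of a hyperplane arrangement, the number of sign vectors is at most

$$\sum_{i\le D}2^i\binom Ni\le(2eN/D)^D\le(17J)^D .$$

There are at most $(n+1)^{2J}$ choices of $A_0$. □

**Proposition 9.** *There is a constant $C$ with the following properties.*

(i) *If $\mathcal C$ is cardinality homogeneous, then $P(\mathcal C)$ has at most $C^n$ faces.*

(ii) *Suppose that membership in $\mathcal C$ depends only on $|S\cap E_1|$ and $|S\cap E_2|$ for a partition $E_1,E_2$ of $E$, or that $\mathcal C$ is homogeneous for a two-parameter group. Then $P(\mathcal C)$ has at most $(Cn^{2/3})^n$ faces.*

**Proof.** Given $E_1,E_2$, use singleton cells. Give the empty set color $0$, and give $\{e\}$ color $i$ if $e\in E_i$. For (i) take $E_2=\emptyset$. The types are then collinear, and Lemma 8 applies with $J=3$.

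In general we may take $J=O(n^{2/3})$, by the argument of Jarník [12]. The edge vectors of a convex lattice polygon in $[0,n]^2$ are distinct and have total $\ell_1$-length at most $4n$. Only $O(n^{2/3})$ integer vectors have length at most $n^{1/3}$, and at most $4n^{2/3}$ edges are longer. This proves the first case of (ii), which includes the two-parameter groups of the first kind.

For a two-parameter group of the second kind, use the pairs as cells and color their subsets by size. Call a set a *transversal* if it meets every pair once. Let $S,S'$ have the same type and not be transversals. Since $G$ induces a giant on the pairs, some $gS$ meets each pair in as many points as $S'$ does. Swapping the points within suitable pairs turns $gS$ into $S'$. The number of swaps can be made even by using a pair that meets $S'$ in zero or two points. So $S$ and $S'$ lie in one orbit, and Lemma 8 applies to the members of $\mathcal C$ that are not transversals.

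The transversals are the vertices of a $k$-cube, and those in $\mathcal C$ form a union of its two parity classes. They are covered by (i). Finally, a face of $\operatorname{conv}(P_1\cup P_2)$ is determined by its intersections with $P_1$ and $P_2$. Hence the number of faces of $P(\mathcal C)$, including the empty one, is at most the product of the two face numbers. □

## 6 Facets from Greedy Sets

In Sections 6–8, $n$ is sufficiently large. We work on a face of the cube given by disjoint sets $U,V\subseteq E$. The coordinates in $U$ are fixed to one, those in $V$ are free, and the others are fixed to zero. For $T,T'\subseteq V$, write $T\sim T'$ if $U\cup T$ and $U\cup T'$ lie in one orbit of $G$.

Let $\mathcal T$ be a nonempty family of subsets of $V$, all of the same $c$-weight $\delta\neq0$. We say that $\mathcal T$ *determines* $c$ if every $w\in\mathbb R^V$ that is constant on $\mathcal T$ is a multiple of $c$. Equivalently, the incidence vectors of $\mathcal T$ affinely span the hyperplane $c^Tx=\delta$.

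**Lemma 10.** *Let $\delta\ne0$, and let $\mathcal W\subseteq\mathbb R^V$ have at least two elements. Suppose that each $c\in\mathcal W$ is determined by a family $\mathcal T_c$ of sets of $c$-weight $\delta$, and that*

$$c'(T')\le\delta\qquad\text{whenever } c,c'\in\mathcal W,\ T\in\mathcal T_c,\ T'\sim T. \tag{1}$$

*Then $f(G)\ge|\mathcal W|$.*

**Proof.** Let $\mathcal C$ be the union of the orbits of all $U\cup T$ with $T\in\mathcal T_c$ and $c\in\mathcal W$. Fixing the coordinates outside $V$ gives a face of $P(\mathcal C)$, which we view in $\mathbb R^V$. By (1), all inequalities $c^Tx\le\delta$ with $c\in\mathcal W$ are valid for this face. Their hyperplanes are distinct and are spanned by its vertices. As there are at least two of them, the face is full-dimensional and each hyperplane defines a facet of it. A polytope has at least as many facets as any of its faces. □

A subset $T$ of a weighted set $X$ is a *top subset* if no element of $X\setminus T$ is heavier than an element of $T$. These are the sets among which the greedy algorithm of [11] chooses.

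Our first construction spends $O(\log n)$ coordinates to obtain factorially many facets. For the trivial group it is a weaker form of Theorem 4(ii), and we claim no novelty for that idea. We give a proof because we must control the symmetry.

**Lemma 11.** *Put $\ell=\lceil2\lambda\rceil$ and $h=3(\ell+1)$. Let $V$ be the disjoint union of $X$ and $Y$, where $|X|\ge2$ and $|Y|=h$. If $T\sim T'$ implies $T\cap Y=T'\cap Y$, then $f(G)\ge|X|!$.*

**Proof.** Split $Y$ into triples numbered $0,\dots,\ell$, and give the elements of triple $i$ weight $2^i$. Let $\mathcal W$ consist of all extensions of these weights by a bijection $X\to\{1,\dots,|X|\}$. Put $\delta=2^\ell\ge n^2$. Let $\mathcal T_c$ consist of the sets of weight $\delta$ that meet $X$ in a top subset. Condition (1) holds, since $\sim$ preserves $T\cap Y$ and hence also $|T\cap X|$.

Let $w$ be constant on $\mathcal T_c$. Any single element of triple $\ell$ forms a set in $\mathcal T_c$. For $i<\ell$, so do any two elements of triple $i$ together with one element from each of the triples $i+1,\dots,\ell-1$. Hence $w$ is constant on each triple and doubles from one triple to the next. After subtracting a multiple of $c$, we have $w=0$ on $Y$.

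Every integer in $[0,\delta]$ is the weight of a subset of $Y$. So every top subset of $X$ can be completed within $Y$ to a member of $\mathcal T_c$. All top subsets therefore have the same $w$-weight, and $w=0$. □

The hypothesis of Lemma 11 asks the orbit of a set to record $h$ separate bits. For groups with few orbits on sets we need a different device, in which several counters take turns.

Let $m$ be the least odd integer with $m\ge n/\lambda^5$, and put $L=10m$. For $2\le r\le\lambda^2$, a *frame of order $r$* consists of the following pairwise disjoint subsets of $E$:

- sets $X_1,\dots,X_r$, possibly empty, with union $X$;
- *counters* $Y_2,\dots,Y_r$ and $Z_1,\dots,Z_{r-1}$, each of size $L$.

Put $Y_1=Z_r=\emptyset$, $V_t=Y_t\cup X_t\cup Z_t$, and $V=\bigcup_t V_t$.

A vector $c\in\mathbb R^V$ is *ordered* if it satisfies three conditions:

- every weight on a set $Y_t$ exceeds every weight on $X$;
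- every weight on a set $Z_t$ is below every weight on $X$;
- for $t<u$, no weight on $X_t$ is below a weight on $X_u$.

A set $T\subseteq V$ is a *staircase* if, for some $t$, it contains $X_u$ for all $u<t$ and avoids $X_u$ for all $u>t$. A staircase is *greedy* if it meets every $V_u$ in a top subset.

**Lemma 12.** *Every frame has an ordered vector $c$ and a number $\delta>0$ such that the greedy staircases of weight $\delta$ determine $c$. Moreover, $c$ can be chosen so that no value occurs more than $\Lambda$ times on any $X_t$, where $\Lambda=\lambda^{13}$ if $r\ge3$ and $\Lambda=n^{1/3}\lambda^6$ if $r=2$.*

**Proof.** The elements of $Y_u$ will have weight $p_u$ and those of $Z_u$ weight $-p_u$. We put $\delta=L\sum_{u\ge2}p_u-K$, with $p_u$ and $K$ specified below.

A *prefix in phase $t$* is the union $R$ of $X_1,\dots,X_{t-1}$ and a top subset of $X_t$. For any $Z'_u\subseteq Z_u$ and $Y'_u\subseteq Y_u$, the set

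$$R\ \cup\ \bigcup_{u\le t}Y_u\ \cup\ \bigcup_{u<t}Z'_u\ \cup\ \bigcup_{u>t}Y'_u$$

is a greedy staircase. Thus each index $u\neq t$ has an *active counter*, namely $Z_u$ for $u<t$ and $Y_u$ for $u>t$. Put $j_u=|Z'_u|$ in the first case and $j_u=L-|Y'_u|$ in the second. The set has weight $\delta$ exactly when

$$\sum_{u\ne t}p_uj_u=K+c(R). \tag{2}$$

Let $w$ be constant on the greedy staircases of weight $\delta$.

*Case $r\ge3$.* Take $p_u=m+2u\le2m$, $K=8m^2$, and $D=\lfloor m^2/(rn)\rfloor$. Distribute the weights $(r-t)D+1,\dots,(r-t+1)D$ over $X_t$ as evenly as possible. Each occurs at most $\lceil n/D\rceil\le\lambda^{13}$ times. All of them are at most $m^2/n\le m$. So $c$ is ordered, and $0\le c(R)\le m^2$ for every prefix $R$.

Fix a prefix $R$ in phase $t$. Let $u,v\ne t$ be distinct indices with $|u-v|\le2$; such indices exist because $r\ge3$. The odd numbers $p_u,p_v$ differ by two or four and are therefore coprime. Since $K+c(R)-p_up_v\ge p_up_v$, there are integers $j,j'\ge0$ with

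$$K+c(R)-p_up_v=p_uj+p_vj'.$$

Setting all other entries to zero, we obtain two solutions of (2):

$$(j_u,j_v)=(j+p_v,\ j')\qquad\text{and}\qquad(j_u,j_v)=(j,\ j'+p_u).$$

Their entries are at most $9m<L$.

In the first solution $0<j_u<L$, and the subset of the active counter of $u$ can be any subset of the required size. So $w$ is constant on this counter, say $w=\rho_uc$ there. The second solution gives $w=\rho_vc$ on the active counter of $v$. Comparing the two solutions yields $\rho_u=\rho_v$.

Phase $1$ links $Y_2,\dots,Y_r$ in this way. Phase $r$ links $Z_1,\dots,Z_{r-1}$, and phase $2$ links $Z_1$ with $Y_3$. After subtracting a multiple of $c$, the vector $w$ thus vanishes on all counters. Since (2) is solvable for every prefix, all prefixes have the same $w$-weight. Hence $w=0$.

*Case $r=2$.* Take $p_1=p_2=1$, $K=2m$, $M=\lceil\lambda^5\rceil$, and $Q=\lceil n^{1/3}\rceil$. List the reduced fractions $i/q\in(0,1]$ with $q\le Q$. For each in turn, cut a *piece* of $2qM$ elements from $X_1$ and give its elements weight $i/(qM)$. Stop when the next piece does not fit, and give the remaining elements weight zero. The list is long enough, because the denominators have sum $\sum_{q\le Q}q\varphi(q)=\Omega(Q^3)$ and $M\to\infty$. Treat $X_2$ in the same way, with negated weights.

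The vector $c$ is ordered, and no value occurs more than $2QM\le n^{1/3}\lambda^6$ times on either $X_t$. Each piece has integral total weight. Every prefix satisfies $|c(R)|\le n/M\le m$, so (2) has a solution in $\{0,\dots,L\}$ whenever $c(R)$ is an integer.

The sets $X_1\cup Z'\cup Y'$ with $Z'\subseteq Z_1$ and $Y'\subseteq Y_2$ are also greedy staircases. They have weight $\delta=8m$ when $|Y'|=8m-c(X_1)+|Z'|$. Taking $|Z'|=1$ and $|Z'|=2$ shows that $w$ is constant on both counters, with opposite values. We may therefore assume that $w$ vanishes on them. Then all prefixes of integral $c$-weight have the same $w$-weight.

The prefix that precedes a piece has integral weight, and it retains this property when any half of the piece is added. Thus $w$ sums to zero on every half of the piece, and so vanishes on the piece. An element of weight zero is the difference of two prefixes of integral weight, so $w$ vanishes there too. Hence $w=0$. □

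Put $\alpha_2=2/3$ and $\alpha_r=1$ for $r\ge3$.

**Corollary 13.** *Take a frame of order $r$ with $|X|=n-O(n/\lambda)$, and let $U\subseteq E\setminus V$. Suppose that for every staircase $T$ and every $T'\sim T$ there is a set $T''\subseteq V$ such that*

$$|T''\cap V_t|=|T\cap V_t|\ \text{ for all }t,\qquad c(T'')\ge c(T')\ \text{ for all ordered }c. \tag{3}$$

*Then $\log f(G)\ge\alpha_r\,n\log n-O(n\log\log n)$.*

**Proof.** Let $\mathcal W$ consist of the vectors obtained from that of Lemma 12 by permuting entries within each $X_t$. Let $\mathcal T_c$ consist of the greedy staircases of $c$-weight $\delta$. It determines $c$.

Any $c,c'\in\mathcal W$ have the same multiset of weights on each $V_t$. For $T\in\mathcal T_c$ and $T'\sim T$, condition (3) therefore gives $c'(T')\le c'(T'')\le c(T)=\delta$. By Lemma 10,

$$f(G)\ge|\mathcal W|\ge\frac{\prod_t|X_t|!}{\Lambda^{|X|}}\ge\frac{|X|!}{(r\Lambda)^{|X|}}\ge\Big(\frac{|X|}{er\Lambda}\Big)^{|X|}.$$

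Taking logarithms proves the claim. □

## 7 Imprimitive Groups

**Proposition 14.** *Let $G=W(b,k,s)$ and $r=bs$. If $2\le r\le\lambda^2$, then $\log f(G)\ge\alpha_r\,n\log n-O(n\log\log n)$.*

**Proof.** Number the parts $1,\dots,s$ and the elements of each cell $1,\dots,b$. Position $i$ in part $u$ corresponds to the frame index $t=(u-1)b+i$. The cells of part $u$ are used as follows.

- In $3bL(s-u)$ cells, all coordinates are fixed to one.
- In $3bLu$ cells, all coordinates are fixed to zero.
- For each position $i$, every element of $Y_t\cup Z_t$ is placed at position $i$ of its own *counter cell*. Earlier positions of that cell are fixed to one, and later positions to zero.
- The remaining cells are *free*. The element at position $i$ of a free cell belongs to $X_t$.

Each part has at most $2bL$ counter cells, and at most $5rL$ cells that are not free. Since $5r^2L=O(n/\lambda)$, there are enough cells, and $|X|=n-O(n/\lambda)$.

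Let $T$ be a staircase and $g(U\cup T)=U\cup T'$. We first show that $g$ preserves every part. The set $U\cup T'$ misses at least $3b^2Lv$ elements of part $v$ and contains at least $3b^2L(s-v)$ of them.

If $T$ contains all free cells of part $u$, then $U\cup T$ misses fewer than $3b^2L(u+1)$ elements of that part. So $g$ sends part $u$ to a part $v\le u$. If $T$ avoids all free cells of part $u$, then $U\cup T$ contains fewer than $3b^2L(s-u+1)$ elements of that part, and $v\ge u$. Because $T$ is a staircase, there is an index $u_0$ such that the first case applies to all $u<u_0$ and the second to all $u>u_0$. Induction from both ends shows that every part is preserved.

Consequently, $g$ preserves the number $a_{u,i}(S)$ of cells in part $u$ that meet $S$ in at least $i$ elements. Obtain $T''$ from $T'$ by moving its elements to the first positions of each free cell. This does not decrease the weight under any ordered vector. For $t=(u-1)b+i$ we have

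$$a_{u,i}(U\cup T')=a_{u,i}(U)+|T''\cap V_t|.$$

The staircase $T$ already occupies the first positions of each free cell, so

$$a_{u,i}(U\cup T)=a_{u,i}(U)+|T\cap V_t|.$$

Thus (3) holds, and Corollary 13 applies. □

**Proposition 15.** *Let $G=\mathrm{Sym}(k)\times \mathrm{Sym}(2)$ act on $E=\{1,\dots,k\}\times\{1,2\}$. Then $\log f(G)\ge n\log n-O(n\log\log n)$.*

**Proof.** We use a frame of order three with $X_3=\emptyset$. The $k$ pairs $\{(v,1),(v,2)\}$ receive the following patterns, where $*$ marks a free coordinate.

| Pattern | Number of pairs | Free coordinates form |
|---|---|---|
| $(1,0)$ | $L+1$ | none |
| $(*,0)$ | $L$ | $Z_1$ |
| $(1,*)$ | $2L$ | $Y_2$ and $Z_2$ |
| $(0,*)$ | $L$ | $Y_3$ |
| $(*,*)$ | all others | $X_1$ (first) and $X_2$ (second) |

Let $n_{ij}(S)$ count the pairs on which $\chi^S$ equals $(i,j)$. For $T'\subseteq V$, let $I(T')$ be the set of elements of $T'\cap X_2$ whose partners are not in $T'$. For the set $U\cup T'$ we have

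$$n_{10}+n_{11}=|T'\cap V_1|+3L+1,$$

$$n_{11}=|T'\cap V_2|-|I(T')|,\qquad n_{01}=|T'\cap V_3|+|I(T')|.$$

Let $T$ be a staircase and $g(U\cup T)=U\cup T'$. Then $I(T)=\emptyset$, and so $n_{01}(U\cup T)\le L<n_{10}(U\cup T')$. Hence $g$ does not exchange first and second coordinates, and it preserves all $n_{ij}$. In particular,

$$|T'\cap Y_3|+|I(T')|=|T\cap Y_3|\le L.$$

We can therefore replace $I(T')$ by equally many unused elements of $Y_3$. The resulting set $T''$ satisfies (3), and Corollary 13 applies. □

**Proposition 16.** *If $G=W(b,k,1)$ with $b,k\ge3$, then $\log f(G)\ge n\log n-O(n\log\log n)$.*

**Proof.** If $b\le\lambda^2$ or $k\le\lambda^2$, apply Proposition 14 to $W(b,k,1)$ or $W(1,b,k)$, respectively.

Otherwise, let $h=O(\lambda)$ be as in Lemma 11. For $u=1,\dots,h$, put one element of cell $u$ into $Y$, fix $2u-2$ of its other elements to zero, and fix the rest to one. In each further cell, fix $2h$ elements to zero and put the rest into $X$.

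For any $T\subseteq V$, cell $u$ is the only cell in which $U\cup T$ misses $2u-2$ or $2u-1$ elements. Which of the two numbers occurs tells whether its free element lies in $T$. The multiset of these numbers is constant on orbits, so $\sim$ preserves $T\cap Y$. Finally, $n-|X|\le hb+2hk=O(n/\lambda)$, and Lemma 11 gives the claim. □

## 8 Primitive Actions

In the remaining cases, a small random set of fixed coordinates breaks the symmetry. The argument adapts the counting used by Cameron, Neumann, and Saxl [3] to find subsets with trivial stabilizer. Let $\mu(g)$ be the number of points moved by $g$, and put

$$\sigma(H):=\sum_{g\in H\setminus\{1\}}\exp\big(-\mu(g)/(3\lambda^2)\big).$$

**Lemma 17.** *Let $H$ have degree $\nu\in\{n,n/2\}$.*

(i) *If $H$ is primitive and not a giant, then $\sigma(H)=o(1)$, uniformly in $H$.*

(ii) *If $\sigma(H)<1/2$, then there are disjoint point sets $U,N$ with $|U\cup N|\le4\nu/\lambda$ such that $g(U)\cap N\ne\emptyset$ for every $g\in H\setminus\{1\}$.*

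**Proof.** (i) We use Theorem 1(ii). If its second alternative holds with $jq\ge3$, then $a=O(\nu^{1/3})$ and $|H|\le (a!)^q\,q!$. In this case, and in the first alternative, $\log|H|=O(\nu^{1/3}\log\nu)$. The claim then follows from Theorem 1(i).

If $jq=2$, then $H$ acts by graph automorphisms on the edges of $K_a$ or $K_{a,a}$, and $a\ge\sqrt\nu$. At a moved vertex, at most one edge is fixed. An automorphism moving $i$ vertices thus moves at least $i(a-2)/2$ edges. There are at most $(2a)^i$ such automorphisms. Therefore

$$\sigma(H)\le\sum_{i\ge1}\Big(2a\,e^{-(a-2)/(6\lambda^2)}\Big)^i=o(1).$$

(ii) Independently assign each point to $U$ with probability $1/\lambda$, to $N$ with probability $1/\lambda$, and otherwise to neither. The cycles of $g$ contain at least $\mu(g)/3$ disjoint pairs $(v,g(v))$ of distinct points. Hence

$$\Pr[g(U)\cap N=\emptyset]\le(1-\lambda^{-2})^{\mu(g)/3}.$$

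The sum of these probabilities over $g\ne1$ is at most $\sigma(H)<1/2$. By Markov's inequality, the size bound fails with probability at most $1/2$. So both requirements can be met. □

**Proposition 18.** *In cases* (a), (d), *and* (e) *of Proposition 2, $\log f(G)\ge n\log n-O(n)$.*

**Proof.** In case (a), $\sigma(G)=o(1)$ by Lemma 17(i). In case (d), let $G_0$ be the stabilizer of the halves, and let $H_1,H_2$ be the groups it induces on them. Then

$$\sigma(G_0)\le(1+\sigma(H_1))(1+\sigma(H_2))-1=o(1).$$

The $|G_0|$ elements outside $G_0$ move all points. They contribute at most $\sigma(G_0)+e^{-n/(3\lambda^2)}$, so again $\sigma(G)=o(1)$.

In both cases take $U,N$ from Lemma 17(ii), and put $V=E\setminus(U\cup N)$. If $g(U\cup T)=U\cup T'$, then $g(U)\cap N=\emptyset$, so $g=1$. Lemma 11 thus applies with any $h$-element set $Y\subseteq V$.

In case (e), apply Lemma 17 to the action on the pairs. Fix both coordinates to one in the pairs of the first set, and to zero in the pairs of the second. In $h$ further pairs, fix one element to zero and put the other into $Y$. The remaining pairs make up $X$. A permutation witnessing $T\sim T'$ preserves every pair, so $T\cap Y=T'\cap Y$.

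In all three cases $|X|=n-O(n/\lambda)$ and $f(G)\ge|X|!$. □

**Proof of Theorem 6.** Bounded values of $n$ are absorbed by the error term. Giants are covered by Theorem 3. The other upper bounds follow from Proposition 9(ii) and Theorem 4(i).

A two-parameter group lies in $W(1,n/2,2)$ or $W(2,n/2,1)$. Its lower bound follows from Proposition 14 with $r=2$.

For every other group, apply Proposition 2. Cases (a), (d), and (e) are settled by Proposition 18, and case (b) by Proposition 16. In case (c), transitivity leaves two possibilities. If every pair lies in a half, then $G\le W(2,n/4,2)$, and Proposition 14 applies with $r=4$. If every pair meets both halves, then $G\le \mathrm{Sym}(n/2)\times \mathrm{Sym}(2)$, and Proposition 15 applies. □

**Remark 19.** Consider Example 5(ii) with a fixed number $r$ of classes of equal size. The group lies in $W(1,n/r,r)$, so Propositions 9 and 14 apply. The largest number of facets is $2^n$ for one class, $n^{(2/3+o(1))n}$ for two classes, and $n^{(1-o(1))n}$ for three or more.

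## 9 Intransitive Groups

**Proof of Theorem 7.** Choose $X$ with $\mathrm{Alt}(X)\le G$ and $|E\setminus X|=d$. Split a $G$-homogeneous system into at most $2^d$ subsystems according to the intersection with $E\setminus X$. If $|X|\ge3$, each subsystem is cardinality homogeneous on $X$, so its polytope has at most $C^n$ faces by Proposition 9(i). For $|X|\le2$ this bound is trivial. Multiplying the face numbers, as in Proposition 9, gives the upper bound.

For the lower bound, let $d$ be large, so that $n\ge d$ is large too. Let $\Omega$ be a largest orbit of $G$ on $E$.

Suppose first that $|E\setminus\Omega|<\sqrt d$, and let $H$ be the group induced on $\Omega$. Assume that $H$ is a giant. Then $|G|\ge|\Omega|!/2>|E\setminus\Omega|!$, so the kernel of the action on $E\setminus\Omega$ is nontrivial. As a normal subgroup of $H$, this kernel contains $\mathrm{Alt}(\Omega)$. This contradicts the definition of $d$. Hence $H$ is not a giant. Every $H$-homogeneous system on $\Omega$ is $G$-homogeneous, so Theorem 6 gives $f(G)\ge f(H)\ge n^{n/2}\ge d^{\,n/20}$.

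Now suppose that $|E\setminus\Omega|\ge\sqrt d$. Then $E$ splits into invariant sets $X,Y$ with $|X|\ge|Y|\ge\sqrt d$. Indeed, if $|\Omega|\ge n/3$, use $\Omega$ and its complement. Otherwise, use a union of orbits of size between $n/3$ and $2n/3$ and its complement. Put

$$D=\lfloor\sqrt{|Y|}\rfloor-1,\qquad q=\lfloor|X|/(2D)\rfloor,\qquad\delta=|Y|-1.$$

Choose $X'\subseteq X$ of size $2qD\ge n/4$, and set $U=\emptyset$ and $V=X'\cup Y$. Let $\mathcal W$ consist of the vectors that equal one on $Y$ and take each value $1/q,\dots,D/q$ exactly $2q$ times on $X'$. Let $\mathcal T_c$ consist of the sets of weight $\delta$ that meet $X'$ in a top subset. Condition (1) holds because $\sim$ preserves $|T\cap X'|$ and $|T\cap Y|$.

Let $w$ be constant on $\mathcal T_c$. All subsets of $Y$ of size $|Y|-1$ lie in $\mathcal T_c$. So $w$ is constant on $Y$, and we may assume it is zero there. A top subset of $X'$ whose size is a multiple of $q$ has integral weight at most $D(D+1)\le\delta$, and can be completed within $Y$ to a member of $\mathcal T_c$. Hence $w$ sums to zero on any $q$ of the $2q$ elements of $X'$ that share a weight. Thus $w=0$, and $\mathcal T_c$ determines $c$.

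Since $D\ge d^{1/4}/2$, Lemma 10 yields

$$f(G)\ge\frac{(2qD)!}{((2q)!)^D}\ge(D/e)^{2qD}\ge d^{\,n/20}.\qquad\square$$

We do not know whether the error term in Theorem 6 can be reduced to $O(n)$ for all transitive groups.
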